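# Multi-index quantile regression for censored data: threshold degree and the computational curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index models are used in quantile regression to avoid the curse of dimensionality. We ask which of them still do so when the estimator has to be computed. Suppose that one conditional quantile is a Lipschitz function $m$ of a fixed number of bounded linear indices of $d$ covariates. Suppose also that censoring is independent, and that the conditional density is bounded above, and bounded below near the quantile. Let $\kappa(m)$ be the least $k$ such that, for every $t$, the sign of $m-t$ is matched by a nonzero polynomial of degree at most $k$.

If $\kappa(m)\le k$, $k\ge2$, and the quantile lies within the follow-up period, a polynomial-time estimator of the quantile function is consistent once $n\gg d^{k/2}\log d$. The link is unknown and the design is otherwise arbitrary. Conversely, for each individual link with $\kappa(m)\ge k$, there are a sub-Gaussian design and an error law under which statistical query algorithms and low-degree tests need sample size $d^{k/2}$, up to logarithms. This lower bound holds for every $k$ if $\kappa(m)=\infty$ or if $m$ crosses the end of follow-up, although $n\gg d$ suffices with unlimited computation. A generic smooth link has $\kappa(m)<\infty$ with one index and $\kappa(m)=\infty$ with two or more.

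*Keywords and Phrases:* Conditional quantiles, survival analysis, multi-index model, threshold degree, semidefinite programming, statistical queries.

## 1 Introduction

A quantile regression model (Koenker and Bassett, 1978) describes one quantile of a response and leaves the rest of its conditional distribution free. This is convenient for survival times, whose upper tail is usually hidden by censoring. With many covariates the quantile function needs some structure, and a common choice is to let it depend on a few linear indices. Examples are the single-index model (Wu et al., 2010; Kong and Xia, 2012), the quantile version of the partially linear single-index model of Carroll et al. (1997), and sums of ridge functions. All are said to avoid the curse of dimensionality, because their nonparametric part has low dimension.

Bücher et al. (2014) studied the single-index quantile model under independent right censoring. They showed that their local-linear estimator behaves as if the index were known, provided a $\sqrt n$-consistent estimator of the index is supplied. Since their criterion cannot be minimized directly, they iterate from a pilot estimator based on a $d$-dimensional kernel. This leaves open whether the curse of dimensionality has been removed or only moved into the computation. The same question arises for every other index structure.

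Most computational guarantees concern either monotone links or special designs. A conditional mean with one index and a monotone Lipschitz link can be learned under general designs (Kalai and Sastry, 2009; Gollakota et al., 2023). For Gaussian covariates, Damian et al. (2024, 2025) obtained sample thresholds $d^{k^\star/2}$ for single-index and multi-index models, and Joshi et al. (2025) treated spherically symmetric designs. These exponents depend on the design and on the whole conditional law of the response. A quantile model specifies neither.

In this paper, we find the worst-case exponent for every Lipschitz link $m$ with any fixed number of bounded indices, under independent censoring and standard density bounds. It is governed by the largest *threshold degree* $\kappa(m)$ of the level sets of $m$, a notion going back to Minsky and Papert (1969). With sufficient follow-up, about $d^{\max\{1,\kappa(m)/2\}}$ observations suffice in polynomial time. Statistical query algorithms cannot improve on $d^{\kappa(m)/2}$, up to logarithms, even when $m$ is known.

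For these algorithms, a finite exponent therefore requires the level surfaces of the link to be algebraic. With one index this is a mild restriction, since a finite set of points is algebraic. With two indices it is severe. For example, $\exp(\beta_1^Tx^{(1)})$ and $\beta_2^Tx^{(2)}$ both have exponent one. Their sum has no finite exponent when the two blocks of covariates are large. Insufficient follow-up has the same effect, even for a linear link.

The closest earlier ideas are those of Diakonikolas et al. (2022a), who used sign-matching polynomials and their duality with moment matching to study Gaussian halfspaces with Massart noise. Their lower bounds, and those of Diakonikolas et al. (2022b) for single neurons, are precursors of our result on insufficient follow-up. The hidden-direction method is due to Diakonikolas et al. (2017). Our estimator boosts on the level sets of the current fit, as in multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023; Jung et al., 2023). Its inner step is a sum-of-squares relaxation in the spirit of Barak and Moitra (2016). The analysis of that step builds on Ge and Ma (2015) and on work on semirandom constraint satisfaction (Abascal et al., 2021; Hsieh et al., 2023). The two bounds meet for every link because of Lemma B.1, which shows that weak sign agreement suffices under any design, and Lemma B.4, which builds a hard distribution around a prescribed quantile function.

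Section 2 introduces the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 evaluates $\kappa(m)$ for common links. The proofs are collected in two appendices.

## 2 Model and estimation

Let $Y\ge0$ be a response, $X\in\mathbb R^d$ a covariate vector and $C\ge0$ a censoring time. We observe $n\ge2$ independent copies of $(X,Z,\Delta)$, where $Z=\min(Y,C)$ and $\Delta=\mathbb 1(Y\le C)$. As in Bücher et al. (2014), we assume:

**(C)** $C$ and $(X,Y)$ are independent.

Fix $\tau\in(0,1)$. Write $F(\cdot\mid x)$ for the conditional distribution function of $Y$ and $Q(x)$ for its $\tau$th quantile. The model is
$$Q(x)=m(\alpha+A^Tx),\tag{2.1}$$
where $\alpha\in\mathbb R^r$, $A\in\mathbb R^{d\times r}$ and $m:\Omega=(-1,1)^r\to(0,\infty)$ are unknown. We do not normalize $A$, so any bounded box of index values can be mapped to $\Omega$. The unit of time is chosen so that the follow-up period under consideration is $[0,1]$, and the target is $\bar Q=\min(Q,1)$. We do not estimate $A$, which need not be identified.

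For $t\in\mathbb R$, define
$$\kappa_t(m)=\min\big\{\deg p:\ p\ne0\text{ a polynomial},\ p(v)\{m(v)-t\}\ge0\text{ for all }v\in\Omega\big\},$$
with $\min\emptyset=\infty$, and let $\kappa(m)=\sup_t\kappa_t(m)$.

To see why this quantity matters, put $G(t)=\Pr(C\ge t)$. The weighted check loss of Bücher et al. (2014) has score $\tau-\Delta\mathbb 1(Z\le t)/G(Z)$ at the value $t$. Its conditional mean is $\tau-F(t\mid X)$. The model determines the sign of this mean but not its size. A test function is therefore guaranteed to correlate with the score only if it has the sign of $m-t$.

We search for such functions through a convex relaxation. Fix $k\ge2$. Given vectors $x_0,\dots,x_{N-1}$, let $\mathbb L$ be the set of linear functionals $\mathcal L$ on the polynomials in $u$ of degree at most $2k$ such that $\mathcal L(1)=1$ and
$$\mathcal L(f^2)\ge0\quad(\deg f\le k),\qquad \mathcal L\big[\{1-(u^Tx_i)^2\}f^2\big]\ge0\quad(\deg f<k,\ \text{all }i).$$
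This set contains evaluation at any $u$ with $\max_i|u^Tx_i|\le1$. Iterating the last constraint gives
$$\mathcal L\{(u^Tx_i)^{2j}f^2\}\le\mathcal L(f^2)\qquad(j+\deg f\le k).\tag{2.2}$$
In particular, $h_i(\mathcal L)=\mathcal L\{(u^Tx_i)^k\}$ lies in $[-1,1]$.

Let $B$ be the constant in the conditions of Section 3, and set
$$\delta_n=d^{k/2}\log(2d)/n,\qquad J=1+\lfloor\delta_n^{-1/12}\rfloor .$$
The estimator at a point $x$ is computed as follows.

**Step 1.** Compute the Kaplan–Meier estimator of $G$ from the last $\lfloor n/2\rfloor$ observations, and let $\hat G$ be its maximum with $1/B$. For the remaining observations $i=1,\dots,N-1$, put
$$\hat\psi_i(t)=\tau-\Delta_i\mathbb 1(Z_i\le t)/\hat G(Z_i).$$
Set $X_0=x$. The $N$ points are processed in random order, so that no tie-breaking rule singles out $X_0$.

**Step 2.** Express the vectors $(1,X_i^T)^T$ in coordinates of their span, chosen so that the resulting $x_i\in\mathbb R^{d_1}$ satisfy $N^{-1}\sum_ix_ix_i^T=\mathrm{Id}$. With $l=\lfloor k/2\rfloor$, obtain $b_i\in\mathbb R^{d_2}$ from $x_i^{\otimes l}$ in the same way. Let
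$$I=\{i:\|x_i\|^2\le Jd_1,\ \|b_i\|^2\le Jd_2\}.$$

**Step 3.** Independently assign each $i\ge1$ to one of the batches $1,\dots,J^2$, each with probability $J^{-3}$, or to no batch with probability $1-1/J$. Set $g_i=0$ for all $i$.

**Step 4.** For $s=1,\dots,J^2$, carry out the following round. Put $t_i=\lfloor Jg_i\rfloor/J$ and $I_t=\{i\in I:t_i=t\}$. For each $t\in\{0,1/J,\dots,1\}$, choose a sign and $\mathcal L\in\mathbb L$ that maximize
$$\pm\sum_{i\in I_t\cap\,\text{batch }s}\hat\psi_i(t)\,h_i(\mathcal L)\tag{2.3}$$
up to an additive error of one, and put $\hat h_i=\pm h_i(\mathcal L)$ for all $i\in I_t$. Put $\hat h_i=0$ for $i\notin I$. Replace each $g_i$ by the projection of $g_i+\hat h_i/J$ on $[0,1]$.

**Step 5.** Let $\hat Q(x)$ be the average of the values of $g_0$ at the start of the $J^2$ rounds.

The procedure uses neither $m$ nor $r$. Each problem (2.3) is a semidefinite program of size $N^{O(k)}$. Its feasible set is bounded, since $\mathcal L\|u\|^{2j}\le1$ for $j\le k$. Integration against the uniform law on $[-1/(2N),1/(2N)]^{d_1}$ is strictly feasible with margin $N^{-O(k)}$. The ellipsoid method therefore gives $\hat Q(x)$ in a number of operations polynomial in $n$ and $d$, for fixed $k$.

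## 3 Asymptotic results

We impose the following conditions for some constant $B\ge2$.

**(A1)** The link $m$ is $B$-Lipschitz, and $V=\alpha+A^TX$ lies in $[-1+1/B,1-1/B]^r$ almost surely.

**(A2)** $F(\cdot\mid x)$ has a density that is at most $B$ everywhere and at least $1/B$ on $[Q(x)-1/B,Q(x)+1/B]$.

**(A3)** $\Pr(Z\ge1)\ge1/B$.

The covariates need not have moments or a density, and the error law may depend on all of them. Let $\rho=\Pr\{Q(X)>1\}$ be the fraction of the population whose quantile lies beyond follow-up, and let $X_0$ be an independent copy of $X$.

**Theorem 3.1.** *Let $k\ge2$. Assume (2.1), (C), (A1)–(A3) and $\kappa(m)\le k$. Then*
$$\mathbb E|\hat Q(X_0)-\bar Q(X_0)|\le K\Big\{\Big(\frac{d^{k/2}\log(2d)}{n}\Big)^{c}+\rho^{c}\Big\},$$
*where $c>0$ depends only on $k$, and $K$ only on $k$, $r$ and $B$.*

The lower bounds concern two standard restricted models of computation. A *statistical query algorithm with sample size $n$* adaptively submits functions $\phi$ with values in $[0,1]$. For each, it receives a number within $\max[1/n,\{p(1-p)/n\}^{1/2}]$ of $p=\mathbb E\phi(X,Z,\Delta)$; see Feldman et al. (2017). The second model is that of low-degree tests; see Kunisky et al. (2019).

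Let $x^{(1)},\dots,x^{(r)}$ be disjoint blocks of $d_0=\lfloor d/r\rfloor$ coordinates of $x$. For unit vectors $\beta=(\beta_1,\dots,\beta_r)$ in $\mathbb R^{d_0}$, put $\xi_\beta(x)=(\beta_j^Tx^{(j)})_{j\le r}$. Under the prior $\Pi$, the $\beta_j$ are independent and uniform on the sphere.

**Theorem 3.2.** *Let $m$ be Lipschitz with $\inf m>0$, and let $k\ge2$. Suppose that either*

*(a) $\sup m\le1$ and $\kappa(m)\ge k$, or*

*(b) $\inf m<1<\sup m$.*

*Then there are $\alpha\in\Omega$ and positive constants $B,K,c,\varepsilon,\sigma$, none depending on $d$, with the following property. For every $d\ge2r$, there are laws $P_\beta$ that satisfy (C) and (A1)–(A3) with $Q(x)=m\{\alpha+\sigma\xi_\beta(x)\}$. The density of $X$ is at most $K$ times the standard normal density. There is no censoring in case (a), and $C=1$ in case (b). Moreover:*

*(i) For every statistical query algorithm with sample size $n$ and at most $q\ge1$ queries, there are valid answers under which its output $g$ satisfies*
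$$\mathbb E_\beta|g(X)-\bar Q(X)|\ge\varepsilon$$
*with probability at least $1-Kq\exp(-cd\,n^{-2/k})$, over $\beta\sim\Pi$ and the randomness of the algorithm.*

*(ii) The law of $(Z,\Delta)$ does not depend on $\beta$. Under $P_0$, let $(Z,\Delta)$ have this law and be independent of $X\sim\mathcal N(0,\mathrm{Id})$. Let $\phi$ be a $P_0$-square-integrable statistic of $n$ observations that is a polynomial of degree $D\le d_0$ in $X_1,\dots,X_n$, with coefficients depending arbitrarily on the $(Z_i,\Delta_i)$. Then*
$$\Big|\int\mathbb E_\beta\phi\,d\Pi-\mathbb E_0\phi\Big|^2\le\big[\exp\{Kn(D/d)^{k/2}\}-1\big]\operatorname{Var}_0\phi .$$

The algorithm in (i) may know everything except $\beta$. The next result shows that the obstacle is computational.

**Proposition 3.3.** *Fix $r$ and $B$. There is an estimator whose risk $\mathbb E|\tilde Q(X_0)-\bar Q(X_0)|$ tends to zero as $n/d\to\infty$, uniformly under (2.1), (C) and (A1)–(A3), whatever $\kappa(m)$ and $\rho$ are.*

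These results combine into our main conclusion. Let $\mathcal P(m,B)$ be the set of laws satisfying (2.1), (C) and (A1)–(A3) with link $m$. Consistency refers to the above risk, uniformly over this set, as $d\to\infty$.

**Corollary 3.4.** *Let $m$ be nonconstant and Lipschitz, with $0<\inf m<1$, and write $\kappa=\kappa(m)$.*

*(i) Suppose that $\sup m\le1$ and $\kappa<\infty$. For every $B$, a polynomial-time estimator is consistent over $\mathcal P(m,B)$ if $n\gg d^{\max(1,\kappa/2)}\log d$. For large $B$, no estimator is consistent if $n\le d/2$. If $\kappa\ge2$ and $B$ is large, no statistical query algorithm with polynomially many queries is consistent if $n\le d^{\kappa/2}/(\log d)^\kappa$.*

*(ii) Suppose that $\sup m>1$ or $\kappa=\infty$. For every $a<\infty$ there is a $B$ such that no statistical query algorithm with sample size $d^a$ and polynomially many queries is consistent over $\mathcal P(m,B)$.*

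Bücher et al. (2014) require sufficient follow-up only at the point of interest. Proposition 3.3 likewise needs no global follow-up condition. Part (ii) shows that such a condition does matter for computation, already in the linear model of Powell (1986).

These results have three limitations. First, the lower bounds are not proved for all polynomial-time algorithms, and $\hat Q$ is not itself formulated through statistical queries. Second, the constants $B$ and $\varepsilon$ in Theorem 3.2 depend on $k$. Thus part (ii) of the corollary excludes sample bounds of the form $K(B,\varepsilon)d^a$ with a fixed exponent $a$. Third, the exponent $c$ in Theorem 3.1 is small. Only the dependence on the dimension is claimed to be sharp.

## 4 The degree of some common links

A strictly increasing transformation of $m$ does not change $\kappa(m)$. We therefore ignore the location and scale of the link in this section.

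**Proposition 4.1.**

*(i) If $r=1$, then $\kappa(m)$ is the supremum over $t$ of the number of sign changes of $m-t$.*

*(ii) If $m$ is a strictly increasing function of $P/R$, with polynomials $P$ and $R>0$, then $\kappa(m)\le\max(\deg P,\deg R)$.*

*(iii) Let $m(v)=g(v_1)+v_2$. If $g$ is a polynomial of degree $j\ge1$, then $\kappa(m)=j$. If $g$ is real-analytic and not algebraic, then $\kappa(m)=\infty$.*

*(iv) Let $m(v)=g_1(v_1)+g_2(v_2)$ with $g_1,g_2$ real-analytic and nonconstant. If $\kappa(m)<\infty$ and $g_1'(a_1)\neq0$, the local inverse $\varphi$ of $g_1-g_1(a_1)$ at $a_1$ has an algebraic addition theorem. That is, $\varphi(u)$, $\varphi(s)$ and $\varphi(u+s)$ satisfy a nontrivial polynomial equation. The same holds for $g_2$.*

*(v) Let $j\ge2$ be an integer. In $C^j([-1,1]^r)$, the links with $\kappa(m)<\infty$ contain an open dense set if $r=1$, and form a meagre set if $r\ge2$.*

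By Weierstrass's classical theorem (Hancock, 1910, Chapter XXI), an analytic function with an algebraic addition theorem is an algebraic function of $u$, of $e^{cu}$ for some complex $c$, or of an elliptic function. The additive links with finite degree are therefore very special. One example is $\log(2+v_1)+\log(2+v_2)$, which is covered by (ii). Monotonicity of the components is not enough.

Part (v) distinguishes the single-index model from all other index models. With sufficient follow-up, it is the only one in which a generic smooth link falls under Corollary 3.4(i).

## A Appendix A: Proofs of the main results

The constants $K$ and $c$ may change from line to line. They never depend on $n$ or $d$.

**Proof of Theorem 3.1.** We may assume $\delta_n\le1$, so that $\delta_n^{-1/12}\le J\le2\delta_n^{-1/12}$. Put $\psi_i(t)=\tau-F(t\mid X_i)$. By (A2), $\psi_i(t)$ has the sign of $Q(X_i)-t$, and for $t\in[0,1]$,
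$$B^{-2}|\bar Q(X_i)-t|\le|\psi_i(t)|\le\min\{1,B|Q(X_i)-t|\}.\tag{A.1}$$

Let $\zeta=\sup_{t\le1}|\hat G(t)-G(t)|$. For a Kaplan–Meier estimator $\hat H$ of a distribution function $H$, based on $n'$ observations with censoring survival function $S$, Bitouzé et al. (1999) prove
$$\Pr\{\sqrt{n'}\,\|S(\hat H-H)\|_\infty>\lambda\}\le2.5\exp(-2\lambda^2+K\lambda).$$
Apply this with the roles of $Y$ and $C$ exchanged. By (A3), $\mathbb E\zeta\le Kn^{-1/2}\le K/J$. Also $|\hat\psi_i|\le B$, and by (C),
$$\big|\mathbb E\{\hat\psi_i(t)\mid X_i,\hat G\}-\psi_i(t)\big|\le B\zeta .$$

Consider the ideal procedure in which point $0$ also has a response and is assigned to a batch like the other points. It agrees with the actual procedure with probability at least $1-1/J$. In the ideal procedure the $N$ points are exchangeable. It therefore suffices to bound its expected error averaged over all $N$ points.

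*One round.* Fix round $s$. Condition on $\hat G$, the covariates, the random order, and the earlier batches with their responses. The sets $I_t$ are then fixed. The unused points enter batch $s$ independently, with a common probability $\pi_s\ge J^{-3}$, and their responses keep their original conditional laws. Define
$$R_t(\mathcal L)=\frac1N\sum_{i\in I_t}\psi_i(t)h_i(\mathcal L),\qquad\Gamma_t=\sup_{\mathbb L}|R_t|,$$
and let $\hat R_t(\mathcal L)$ be the sum in (2.3) divided by $N\pi_s$.

The difference $\hat R_t-R_t$ has three sources: the points already used, whose expected proportion is at most $1/J$; the bias $B\zeta$; and a sum of independent centered terms. For the last, use symmetrization and Lemma B.3, noting that $|\hat\psi_i|/\pi_s\le BJ^3$. This gives
$$\mathbb E\sum_t\sup_{\mathbb L}|\hat R_t-R_t|\le\frac1J+B\,\mathbb E\zeta+K(J+1)J^4\delta_n^{1/2}\le\frac KJ .$$
The optimization errors contribute at most $(J+1)J^3/N\le K/J$. Hence
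$$\mathbb E\frac1N\sum_i\psi_i(t_i)\hat h_i\ge\mathbb E\sum_t\Gamma_t-\frac KJ.\tag{A.2}$$

*Descent.* Let $\Phi_i(g)=-\int_0^g\psi_i(t)\,dt$. This function is convex and $1$-Lipschitz, has a $B$-Lipschitz derivative, and is minimal at $Q(X_i)$. Projection on $[0,1]$ cannot increase it when $Q(X_i)\le1$. Since $|g_i-t_i|\le1/J$, one round changes $\Phi_i(g_i)$ by at most
$$-\psi_i(t_i)\hat h_i/J+2B/J^2+\mathbb 1\{Q(X_i)>1\}/J .$$
The value $\Phi_i(g_i)$ starts at zero and never falls below $-1$. Summing over the rounds and using (A.2), we obtain
$$\frac1{J^2}\sum_{s}\mathbb E\sum_t\Gamma_t\le\frac KJ+\rho.\tag{A.3}$$

*From correlations to errors.* The $k$th powers of affine functions span the polynomials of degree at most $k$ on $\mathbb R^r$. Fix a basis of such powers whose affine functions are bounded by one on $\Omega$. Evaluated at $V_i=\alpha+A^TX_i$, each of these affine functions equals $u^Tx_i$ for a feasible $u$. Therefore
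$$\Big|\frac1N\sum_{i\in I_t}\psi_i(t)f(V_i)\Big|\le K\Gamma_t\|f\|\qquad(\deg f\le k),$$
where $\|f\|$ is the largest absolute coefficient of $f$.

Put $\nu_t=|I_t|/N$. Lemma B.1, applied to each nonempty $I_t$, and Hölder's inequality give
$$\frac1N\sum_{i\in I}|\psi_i(t_i)|\le K\sum_t\nu_t^{1-c}\Gamma_t^c\le K\Big(\sum_t\Gamma_t\Big)^c .$$
By Markov's inequality, at most $2N/J$ points lie outside $I$. In view of (A.1),
$$\frac1N\sum_i|g_i-\bar Q(X_i)|\le\frac3J+K\Big(\sum_t\Gamma_t\Big)^c.$$
Average over the rounds and apply Jensen's inequality and (A.3). The risk is at most $K(J^{-1}+\rho)^c$, which proves the theorem. □

**Proof of Theorem 3.2.** Take $\alpha,\sigma,U,M,T$ and $\ell$ from Lemma B.4. Under $P_\beta$, let $(X,Y)$ have density proportional to $\ell\{\xi_\beta(x),y\}$ with respect to $\mathcal N(0,\mathrm{Id})\otimes dy$. Take $C=T$ in case (a) and $C=1$ in case (b).

The conditional density of $Y$ is bounded above and below on $[0,T]$, and its $\tau$th quantile is $M\{\xi_\beta(x)\}$. Thus (A1)–(A3) and the bound on the density of $X$ hold with constants free of $d$.

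Write $O=(Z,\Delta)$. Its law does not depend on $\beta$. The likelihood ratio of $(X,O)$ under $P_\beta$ relative to $P_0$ has the form $L\{\xi_\beta(X),O\}$. For an uncensored value $y$, the function $L(\cdot,o)$ is $\ell(\cdot,y)$ normalized to have $\gamma$-mean one, where $\gamma=\mathcal N(0,\mathrm{Id}_r)$. For the censored value it is the normalized version of $\int_1^T\ell(\cdot,y)\,dy$. By Lemma B.4, $L$ is bounded and $L(\cdot,o)-1$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$.

(i) Fix the randomness of the algorithm and answer each query $\phi$ by $p_0=\mathbb E_0\phi$. The resulting queries and the output $g$ do not depend on $\beta$. Write $p=\mathbb E_\beta\phi$, and apply Lemma B.5 with $f=L-1$ and $s=(2n)^{-1/2}$. Outside a set of $\Pi$-probability $Kq\exp(-cd\,n^{-2/k})$, every query satisfies
$$2n(p-p_0)^2\le p_0(1-p_0)\le p(1-p)+|p-p_0| .$$
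Either $|p-p_0|\le1/n$, or this implies $n(p-p_0)^2\le p(1-p)$. All the answers are then valid.

We may assume $0\le g\le1$. Let $\bar M=\min(M,1)$, let $\mu$ be its $\gamma$-average over $U$, and put $f=(\bar M-\mu)\mathbb 1_U$. Then $|f|\le1$, $\int f\,d\gamma=0$, and $c_1=\int f\bar M\,d\gamma>0$. The density of $X$ relative to the normal law is bounded below on $\{\xi_\beta\in U\}$. Hence
$$\mathbb E_\beta|g(X)-\bar Q(X)|\ge c\,\big[c_1-|\mathbb E_0f\{\xi_\beta(X)\}g(X)|\big].$$
By Lemma B.5 with $j=1$, the right side is at least $cc_1/2$ outside a set of probability $Ke^{-cd}$. This proves (i).

(ii) Use the notation in the proof of Lemma B.5 for $f=L-1$, and set $\lambda_0=1$. Project $\int\prod_iL\{\xi_\beta(X_i),O_i\}\,d\Pi$ on the statistics described in (ii). By orthogonality of Hermite polynomials, the projection has squared norm
$$\sum_{|\nu_1|+\dots+|\nu_n|\le D}\ \prod_{i=1}^n\lambda_{\nu_i}\prod_{j=1}^r\mathbb E\,\theta_j^{\nu_{1j}+\dots+\nu_{nj}},$$
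where $\theta_j=\beta_j^T\beta_j'$ for independent $\beta,\beta'\sim\Pi$. For integers $0\le s\le D$ we have $0\le\mathbb E\theta_j^s\le(D/d_0)^{s/2}$. The display is therefore at most
$$\Big\{1+\sum_{|\nu|\ge k}\lambda_\nu(D/d_0)^{|\nu|/2}\Big\}^n\le\exp\{Kn(D/d)^{k/2}\}.$$
Subtract the constant component and apply the Cauchy–Schwarz inequality. □

**Proof of Proposition 3.3.** Let $\mathcal G$ consist of the functions $x\mapsto f\{\pi(\alpha+A^Tx)\}$, where $\pi$ is the projection on $[-1,1]^r$ and $f:[-1,1]^r\to[0,1]$ is $B$-Lipschitz. This class contains $\bar Q$. Its uniform $L^1$ entropy at scale $\eta\le1$ is at most $H(\eta)=K\{d\log(2/\eta)+\eta^{-r}\}$, by the standard bounds for VC-subgraph and Lipschitz classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.7.1).

Let $\tilde Q$ minimize the sample mean of $-\int_0^{g(X_i)}\hat\psi_i(t)\,dt$ over $\mathcal G$, up to $1/n$. This loss is bounded and $B$-Lipschitz. Its conditional mean is within $B\zeta$ of $\Phi_i\{g(X_i)\}$. By (A.1), for $g\in[0,1]$,
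$$\Phi_i(g)-\Phi_i\{\bar Q(X_i)\}\ge\{g-\bar Q(X_i)\}^2/(2B^2).$$
Symmetrization and the maximal inequality for a finite class now give
$$\mathbb E\{\tilde Q(X_0)-\bar Q(X_0)\}^2\le K\big[\eta+\{H(\eta)/n\}^{1/2}\big].$$
Let $n/d\to\infty$ and then $\eta\to0$. □

**Proof of Corollary 3.4.** The upper bound is Theorem 3.1 with $k=\max(2,\kappa)$. The statistical query bounds follow from Theorem 3.2(i), with $k=\kappa$ in part (i) and any $k>\max(2a,2)$ in part (ii).

For $n\le d/2$, let $X$ be uniform on the coordinate unit vectors and take $\alpha=0$. Choose the rows of $A$ independently and uniformly from two points at which $m$ differs, and let $Y-Q(X)$ be uniform on a short interval with $\tau$th quantile zero. At least half of the values of $Q$ are then unobserved, so the Bayes risk is bounded below. □

**Proof of Proposition 4.1.** We use the following observation repeatedly. If $p(m-t)\ge0$, then $p$ vanishes at each regular point of the level set $\{m=t\}$, since $m-t$ changes sign there.

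(i) A nonzero matching polynomial changes sign at least as often as $m-t$. Conversely, if $m-t$ changes sign $j$ times, its consecutive sign regions are separated by points $a_1,\dots,a_j$. One of the two polynomials $\pm\prod_i(v-a_i)$ then matches it.

(ii) Use $P-sR$ for the appropriate $s$, or a constant.

(iii) A matching polynomial vanishes on an arc of the curve $v_2=t-g(v_1)$, for each $t$ in the range of $m$. If $g$ is analytic, this makes $g$ algebraic. If $g$ is a polynomial, the matching polynomial is divisible by $g(v_1)+v_2-t$, which itself matches.

(iv) Choose $a_2$ with $g_2'(a_2)\ne0$, and let $\chi$ be the local inverse of $g_2(a_2)-g_2$ at $a_2$. For each small $s$, the curve $u\mapsto(\varphi(u),\chi(u+s))$ consists of regular points of one level set. Hence
$$p_s\{\varphi(u),\chi(u+s)\}=0\tag{A.4}$$
for some nonzero $p_s$ of degree at most $\kappa(m)$.

Choose a minimal set of monomials $e_1,\dots,e_q$ such that the functions $f_i(u,s)=e_i\{\varphi(u),\chi(u+s)\}$ are linearly dependent in $u$ for every small $s$. By minimality, there are $u_1,\dots,u_{q-1}$ for which $\det\{f_i(u_j,s)\}_{i,j<q}$ is not identically zero. The $q\times q$ determinant with $u_q=u$ vanishes identically. Expanding it shows that $\varphi(u)$ and $\chi(u+s)$ are algebraically dependent over the field generated by the functions $\chi(u_j+s)$, $j<q$.

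By (A.4) for $p_{u_j}$, each $\chi(u_j+s)$ is algebraic over $\mathbb R(\varphi(s))$. By (A.4) for $p_0$, the function $\varphi(u+s)$ is algebraic over $\mathbb R(\chi(u+s))$. So $\varphi(u)$, $\varphi(s)$ and $\varphi(u+s)$ lie in a field of transcendence degree at most two, as claimed.

(v) For $r=1$, the functions whose first two derivatives have no common zero form an open dense set. They have finitely many monotone pieces.

Now let $r\ge2$. Each set $\{\kappa\le k\}$ is closed, since normalized matching polynomials have convergent subsequences. It remains to find a dense set on which $\kappa=\infty$. Take $m=P+\eta e^{v_1}$, with $\eta\ne0$ and $P$ a polynomial that depends on $v_2$. Near a point where $\partial_2P\ne0$, a level set $\{m=t\}$ is a graph over the variables other than $v_2$.

Suppose that a nonzero polynomial $p$ vanishes on this graph. The polynomials $p(v)$ and $P(v)+\eta w-t$ are coprime in $\mathbb R[v,w]$, so their resultant with respect to $v_2$ is nonzero. The resultant vanishes on an open set after the substitution $w=e^{v_1}$. This contradicts the transcendence of the exponential function. □

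## B Appendix B: Auxiliary results

A matching polynomial may vanish at points where $m\ne t$, and the design may concentrate there. The first lemma shows that its iterated Laplacians detect what the polynomial itself misses.

**Lemma B.1.** *Let $m$ be $B$-Lipschitz with $\kappa_t(m)\le k$. Consider finitely many points $v_i\in[-1+1/B,1-1/B]^r$ and numbers $\psi_i$ with*
$$\psi_i\{m(v_i)-t\}\ge0,\qquad|\psi_i|\le\min\{1,B|m(v_i)-t|\}.$$
*If $|\operatorname{ave}_i\psi_if(v_i)|\le\Gamma\|f\|$ for all polynomials $f$ of degree at most $k$, then $\operatorname{ave}_i|\psi_i|\le K\Gamma^c$. Here $c=(k+1)^{-\lfloor k/2\rfloor-1}$, and $K$ depends only on $k,r,B$.*

*Proof.* It suffices to treat $0<\Gamma\le1$. Let $p$ match the sign of $m-t$, with $\deg p\le k$ and $\|p\|=1$. Let $p_j$ be its $j$th iterated Laplacian and put $E_j=\operatorname{ave}_i|\psi_ip_j(v_i)|$. Since $\psi_ip(v_i)\ge0$, we have $E_0\le\Gamma$.

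Let $0<\eta<1/B$. By Pizzetti's formula, the mean of $p$ over the ball of radius $\eta$ about $v$ is
$$\bar p(v)=\sum_{j=0}^{\lfloor k/2\rfloor}a_j\eta^{2j}p_j(v),$$
where the $a_j>0$ depend only on $j$ and $r$.

Call $i$ *far* if $|m(v_i)-t|>B\eta$. If $i$ is not far, then $|\psi_i|\le B^2\eta$. If $i$ is far, then $m-t$ has one sign on the ball about $v_i$, and $p$ has that sign weakly. The polynomial $y\mapsto p(v_i+\eta y)$ has coefficient norm at least $\eta^k/K$. By equivalence of norms,
$$\psi_i\bar p(v_i)\ge|\psi_i|\eta^k/K\ge0\qquad\text{for far }i.\tag{B.1}$$
Isolating the $j$th term of $\bar p$ gives, for far $i$,
$$\psi_ip_j(v_i)\ge-K\eta^{-2j}\sum_{j'<j}|\psi_ip_{j'}(v_i)|-K\eta^2 .$$
For the other $i$ we have $|\psi_ip_j(v_i)|\le K\eta$. Use $|z|=z+2\max(-z,0)$ and the hypothesis with $f=p_j$ to obtain
$$E_j\le K\Big(\Gamma+\eta+\eta^{-k}\sum_{j'<j}E_{j'}\Big).$$

If the last sum is at most $K\Gamma^a$ with $a\le1$, the choice $\eta=\Gamma^{a/(k+1)}/(2B)$ gives $E_j\le K\Gamma^{a/(k+1)}$. This bounds all the $E_j$ by induction. Finally, (B.1) gives
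$$\operatorname{ave}_i|\psi_i|\le B^2\eta+K\eta^{-k}\sum_jE_j,$$
and one more such choice of $\eta$ completes the proof. □

In the next two lemmas, the $\epsilon_i$ are independent random signs.

**Lemma B.2.** *Let $H_i$ be symmetric $q\times q$ matrices and let $w(u)$ be a vector of polynomials of degree at most $k$. Suppose that $\mathcal L\|w\|^2\le1$ and $\sum_i\mathcal L\|H_iw\|^2\le s^2$ for all $\mathcal L\in\mathbb L$. Then*
$$\mathbb E\sup_{\mathbb L}\sum_i\epsilon_i\mathcal L(w^TH_iw)\le s\{2\log(q+1)\}^{1/2}.$$

*Proof.* For a fixed symmetric $H$ and a random symmetric $W$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+W}\le\operatorname{tr}\exp(H+\log\mathbb Ee^W)$; see Tropp (2015, Corollary 3.4.2). Also $\log\cosh(\lambda H_i)\preceq\lambda^2H_i^2/2$. Applying these facts to one sign at a time shows that
$$S=\lambda\sum_i\epsilon_iH_i-\frac{\lambda^2}2\sum_iH_i^2$$
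satisfies $\mathbb E\operatorname{tr}e^S\le q$. By Jensen's inequality, $\mathbb E\max\{\lambda_{\max}(S),0\}\le\log(q+1)$.

Since $\mathcal L(w^TSw)\le\max\{\lambda_{\max}(S),0\}$, the expectation in the lemma is at most $\lambda s^2/2+\lambda^{-1}\log(q+1)$. Optimize over $\lambda>0$. □

**Lemma B.3.** *For any vectors produced by Step 2 and any numbers $|c_i|\le1$,*
$$\mathbb E\sup_{\mathbb L}\Big|\sum_{i\in I}\epsilon_ic_ih_i(\mathcal L)\Big|\le KJ\{Nd^{k/2}\log(2d)\}^{1/2},$$
*where $K$ depends only on $k$.*

*Proof.* Put $\Lambda=\log(2d)$ and $a_i=(u^Tx_i)^l$. There is a vector $a$ of polynomials of degree $l$ such that $a_i=b_i^Ta$ and $\|a\|^2=N^{-1}\sum_ia_i^2$. Likewise $\|u\|^2=N^{-1}\sum_i(u^Tx_i)^2$. By (2.2), each of $\mathcal L\|u\|^2$, $\mathcal L\|a\|^2$ and $\mathcal L\|a\|^4$ is at most one. Note that $d_1\le d+1$ and $d_2\le(d+1)^l$.

*Even $k$.* Apply Lemma B.2 with $w=a$, $H_i=c_ib_ib_i^T$ and $s^2=NJd_2$. The absolute value costs at most a factor two, because evaluation at zero belongs to $\mathbb L$.

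*Odd $k$.* Now $h_i(\mathcal L)=\mathcal L\{(u^Tx_i)a_i^2\}$. The Cauchy–Schwarz inequality for $\mathcal L$ gives
$$\Big\{\sum_{i\in I}\epsilon_ic_ih_i(\mathcal L)\Big\}^2\le\mathcal L\Big\|\sum_{i\in I}\epsilon_ic_ia_i^2x_i\Big\|^2\le NJd_1+\sum_{i\ne j}\epsilon_i\epsilon_jc_ic_j(x_i^Tx_j)\mathcal L(a_i^2a_j^2).\tag{B.2}$$
The last sum is four times the average, over all ordered partitions $I=I'\cup I''$, of its part with $i\in I'$ and $j\in I''$. Fix a partition and condition on the signs in $I''$. Define
$$S_i=c_i\sum_{j\in I''}\epsilon_jc_j(x_i^Tx_j)b_jb_j^T,\qquad W=\sum_{j\in I''}\epsilon_jc_j(x_j\otimes b_j)b_j^T .$$
Then $S_i=c_i(x_i^T\otimes\mathrm{Id})W$, and hence $\sum_{i\in I'}S_i^2\preceq NW^TW$.

With $w=a\otimes a$ and $H_i=b_ib_i^T\otimes S_i$, the part under consideration is $\sum_{i\in I'}\epsilon_i\mathcal L(w^TH_iw)$. By (2.2),
$$\sum_{i\in I'}\mathcal L\|H_iw\|^2=\sum_{i\in I'}\|b_i\|^2\mathcal L(a_i^2\|S_ia\|^2)\le Jd_2\sum_{i\in I'}\mathcal L\|S_ia\|^2\le Jd_2N\|W\|^2 .$$

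For matrices $A_j$ of size $q_1\times q_2$, Tropp (2015, Theorem 4.1.1) gives $\mathbb E\|\sum_j\epsilon_jA_j\|\le\{2v\log(q_1+q_2)\}^{1/2}$, where $v$ is the larger of $\|\sum_jA_jA_j^T\|$ and $\|\sum_jA_j^TA_j\|$. For $W$, both norms are at most $J^2d_1d_2N$, because $x_jx_j^T\preceq Jd_1\mathrm{Id}$ and $\sum_jb_jb_j^T\preceq N\,\mathrm{Id}$.

By Lemma B.2, the expected supremum of the last sum in (B.2) is therefore at most $K\Lambda J^{3/2}Nd_2d_1^{1/2}$. Both $d_1$ and $d_2d_1^{1/2}$ are at most $Kd^{k/2}$. Taking square roots proves the lemma. □

**Lemma B.4.** *Assume (a) or (b) of Theorem 3.2, and put $T=\sup m+2$ and $\gamma=\mathcal N(0,\mathrm{Id}_r)$. There are $\alpha\in\Omega$, $\sigma>0$, an open cube $\Omega_0$ with closure in $\Omega$, and a bounded function $\ell(\xi,y)$ with the following properties, where $U=\{\xi:\alpha+\sigma\xi\in\Omega_0\}$ and $M(\xi)=m(\alpha+\sigma\xi)$.*

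*(i) $\ell\ge1$ on $U\times[0,T]$ and $\ell=0$ elsewhere. The function $\min(M,1)$ is not constant on $U$.*

*(ii) $\int_0^{M(\xi)}\ell(\xi,y)\,dy=\tau\int_0^T\ell(\xi,y)\,dy$ for all $\xi\in U$.*

*(iii) Let $\mathcal H$ be the space of bounded functions that vanish outside $U$ and are orthogonal in $L^2(\gamma)$ to all mean-zero polynomials of degree less than $k$. In case (a), $\ell(\cdot,y)\in\mathcal H$ for all $y$. In case (b), this holds for $y\le1$, and $\int_1^T\ell(\cdot,y)\,dy\in\mathcal H$.*

*Proof.* Let $W$ be a closed cube containing the grid of the product Gauss–Hermite rule with $k$ nodes per axis. We will take $\alpha\in\Omega_0$ and $\sigma$ so small that $W\subset U$.

We first show that every bounded $f$ vanishing outside $U$ has a *completion*. By this we mean a bounded $\chi\ge0$, vanishing outside $W$, with $f+\chi\in\mathcal H$. On the mean-zero polynomials of degree less than $k$, the functionals $p\mapsto\int\chi p\,d\gamma$ form a convex cone. If this cone were not the whole dual space, some nonzero such $p$ would be nonnegative on $W$. The quadrature rule is exact for $p$ and has positive weights, so $p$ would vanish on the whole grid. This forces $p=0$, and so completions exist.

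Completing $\mathbb 1_U$ gives a function $\varphi_0\in\mathcal H$ with $\varphi_0\ge1$ on $U$. Write $\omega_{(a,b)}$ for the uniform density on $(a,b)$, and put $\omega_-=\omega_{(0,\inf m)}$ and $\omega_+=\omega_{(T-1,T)}$. We next construct a function $\ell_0$ that satisfies (i) and (iii), and for which
$$S(\xi)=\int_0^{M(\xi)}\ell_0(\xi,y)\,dy\quad\text{belongs to }\mathcal H.\tag{B.3}$$

*Case (a).* Choose $t$ with $\kappa_t(m)\ge k$. Then $m-t$ takes both signs, so we can choose $\alpha$ with $m(\alpha)=t$. For $\eta>0$, let
$$\Omega_0=(-1+\eta,1-\eta)^r,\qquad\Omega_\pm=\{v\in\Omega_0:\pm(m(v)-t)>\eta\}.$$
For all small $\eta$, no nonzero polynomial of degree less than $k$ is both nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$. Otherwise a limit of normalized such polynomials would contradict $\kappa_t(m)\ge k$. Fix such an $\eta$ with $\alpha\in\Omega_0$. Both sets $\Omega_\pm$ are then nonempty. Choose $\sigma$ so small that also $|M-t|<\eta/2$ on $W$.

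Let $U_\pm$ be the open sets corresponding to $\Omega_\pm$, and consider bounded functions $f_\pm\ge0$ that vanish outside $U_\pm$. By the same separation argument, the maps $p\mapsto\int(f_+-f_-)p\,d\gamma$ exhaust the linear functionals on the polynomials of degree less than $k$. We can therefore choose $f_\pm$ such that
$$M\varphi_0+f_+-f_-\in\mathcal H .$$
Let $\chi_\pm$ be completions of $f_\pm$, and set
$$\ell_0=\varphi_0(\xi)\mathbb 1_{[0,T]}(y)+(f_++\chi_+)(\xi)\,\omega_{(t+\eta/2,\,t+\eta)}(y)+(f_-+\chi_-)(\xi)\,\omega_{(t-\eta,\,t-\eta/2)}(y).$$
The masses carried by $f_+$ and $\chi_-$ lie entirely below $M(\xi)$. Those carried by $f_-$ and $\chi_+$ lie entirely above it. Hence
$$S=M\varphi_0+f_++\chi_-=(M\varphi_0+f_+-f_-)+(f_-+\chi_-)\in\mathcal H .$$

*Case (b).* Choose $\alpha$ and $\eta>0$ with $m(\alpha)>1+\eta$. Let $\Omega_0$ contain $\alpha$ and a point where $m<1$. Choose $\sigma$ so small that also $M>1+\eta$ on $W$. Let $\chi$ be a completion of $M\varphi_0$, and set
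$$\ell_0=\varphi_0(\xi)\mathbb 1_{[0,T]}(y)+\chi(\xi)\,\omega_{(1,1+\eta)}(y)+(\|\chi\|_\infty\varphi_0-\chi)(\xi)\,\omega_+(y).$$
Then $S=M\varphi_0+\chi\in\mathcal H$. Property (iii) holds because $\ell_0(\cdot,y)=\varphi_0$ for $0\le y\le1$, while the total mass above one is a multiple of $\varphi_0$.

*Fixing the quantile.* In both cases, (B.3) shows that $f=\tau\int_0^T\ell_0(\cdot,y)\,dy-S$ belongs to $\mathcal H$. Put
$$\ell=\ell_0+\frac{(\|f\|_\infty\varphi_0+f)(\xi)}{1-\tau}\,\omega_-(y)+\frac{\|f\|_\infty\varphi_0(\xi)}{\tau}\,\omega_+(y).$$
Both new coefficients are nonnegative elements of $\mathcal H$, so (i) and (iii) are preserved. Finally,
$$\tau\int_0^T\ell\,dy-\int_0^M\ell\,dy=f-(\|f\|_\infty\varphi_0+f)+\|f\|_\infty\varphi_0=0,$$
which is (ii). □

The last lemma is the standard correlation bound behind statistical query lower bounds.

**Lemma B.5.** *Let $j\ge1$ and let $f(\xi,o)$ be bounded. Suppose that, for every $o$, $f(\cdot,o)$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $j$. Put $f_\beta=f\{\xi_\beta(X),O\}$. If $\operatorname{Var}_0\phi(X,O)\le1$, then for all $s>0$,*
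$$\Pi\{|\mathbb E_0f_\beta\phi|>s\}\le K\exp(-cd\,s^{2/j}).$$

*Proof.* Expand $f(\cdot,o)=\sum_{|\nu|\ge j}f_\nu(o)H_\nu$ in orthonormal Hermite polynomials, and put $\lambda_\nu=\mathbb Ef_\nu(O)^2$. Then $\sum_\nu\lambda_\nu\le K$. With $\theta_i=\beta_i^T\beta_i'$,
$$\mathbb E_0f_\beta f_{\beta'}=\sum_{|\nu|\ge j}\lambda_\nu\prod_{i=1}^r\theta_i^{\nu_i}\le K\|\theta\|_\infty^j .$$

Suppose that $\mathcal B=\{\beta:\mathbb E_0f_\beta\phi>s\}$ has probability $\mu>0$. Since $f_\beta$ is centered, the Cauchy–Schwarz inequality gives
$$s^2\le\mathbb E_0\Big(\mu^{-1}\int_{\mathcal B}f_\beta\,d\Pi\Big)^2\le K\mu^{-2}\iint_{\mathcal B\times\mathcal B}\|\theta\|_\infty^j\,d\Pi\,d\Pi .$$
For fixed $\beta$, the probability that $\|\theta\|_\infty>z$, given $\beta'\in\mathcal B$, is at most $\min\{1,2r\mu^{-1}e^{-d_0z^2/2}\}$. Integrating this tail bound yields $s^2\le K\{\log(e/\mu)/d\}^{j/2}$. Solve for $\mu$, and repeat the argument with $-\phi$. □
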